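# The Optimal Cost of Label Protection over Several Epochs of Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. protect labels in split learning by adding zero-mean noise to the returned gradients, and they analyze one message per example. We determine how much noise is needed when an example is visited in $T$ epochs. We require each message to be unbiased given the earlier ones, and we assume that an example's noise does not affect its own later gradients.

Suppose the gradients are bounded and the cross-epoch moments of the two classes first differ at degree $k$. As $\delta\to0$, the least expected noise power that keeps the classes within total variation $\delta$ has order $\delta^{-1/(2^k-1)}$. Fresh additive noise needs at least order $\delta^{-1/k}$. When the classes have the same support we also find the exact leading constant, for methods that know both distributions and the example's gradients in all epochs.

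Finally, we take the Gaussian model of Li et al., with unequal variances and a gradient that stays fixed over $T\ge2$ epochs. We find the optimum up to a factor $1+o(1)$ as the dimension $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(d)$. Hiding the variances costs order $d\,\delta^{-1/3}$, while fresh additive noise of any law needs at least order $d^{3/2}\delta^{-1/2}$.

## 1 Introduction

In two-party split learning, a *passive party* holds the features and the lower layers of a network. An *active party* holds the labels and the upper layers, and returns a cut-layer gradient for each example. Li et al. [5] showed that the norm of this gradient can reveal the label. They asked for the zero-mean noise of a given power that brings the two classes closest in total variation. They then solved a Gaussian relaxation of that problem.

Their guarantee concerns a single message. Their experiments, however, run for 30 epochs, and the passive party knows which messages belong to the same example. Noise that makes one message look alike in both classes need not make two messages look alike.

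In this work, we determine how far such protection can be improved when all of an example's messages must be protected. For bounded gradients, we prove a lower bound for every conditionally unbiased method and match its order with a simple online method (Theorem 1). For classes with a common support, we find the leading constant (Theorem 2). In the Gaussian model of [5], with unequal variances and fixed gradients, we find the high-dimensional optimum (Theorem 3). There, fresh additive noise can lose a factor of order $\sqrt d$, however its law is chosen.

### 1.1 Related work

**Label protection.** The closest work is [5], whose extended version also bounds the leak AUC of one message. Yang et al. [10] obtain differential privacy for the whole transcript, with a main analysis that uses each example once. Their unbiased mechanism adds Laplace noise. Nikolov and Tang [6] prove lower bounds for unbiased mean estimation under differential privacy. We know of no earlier matching bounds for the class-level objective of [5] over several epochs.

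**Unbiased release of one message.** Nishiyama [7] found the least total variation between two laws on the line with given means and variances. Inequality (3) below is a form of that bound. Bołbotowski and Bouchitté [1] found the least variance of a law that dominates two laws with equal means in convex order. In our terms, this is the case $T=1$, $\delta=0$.

**Ingredients of our methods.** Unbiased random sparsification is standard [9]. Exposing the class with a small probability appears in the random repair of del Barrio et al. [2]. That $j$ coin flips reveal only $j$ moments of a random bias is classical, and is used for example in [8]. Spending very large power on rare events is an idea from feedback coding under an average power constraint [3].

## 2 Label leakage over several epochs

We first describe the setting, and then explain why a second message helps the passive party.

### 2.1 Split learning with repeated examples

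An example has label $y=1$ with probability $p\in(0,1)$ and $y=0$ with probability $q=1-p$. Its gradients form a *trajectory* $g=(g_1,\dots,g_T)\in(\mathbb R^d)^T$, with law $\mu_y$ given $y$. We treat the sequence of models as given, so the example's own noise does not change $g$. The trajectory is *frozen* if $g_1=\dots=g_T$. We write $|\cdot|$ for the Euclidean norm and $\mathbb E_i$ for expectation given $y=i$.

A *protection method* produces random messages $Z_1,\dots,Z_T$ with
$$\mathbb E[Z_t\mid y,g,Z_1,\dots,Z_{t-1}]=g_t. \tag{1}$$
This is the martingale condition used in the analysis of stochastic gradient descent. A method may depend on $\mu_0$, $\mu_1$, $y$ and all of $g$. It is *online* if $Z_t$ is produced without looking at $g_{t+1},\dots,g_T$.

A method uses *fresh additive noise* if, given $y$, the vectors $Z_t-g_t$ are independent of each other and of $g$. Running the method of [5] in every epoch, with population parameters, is an example.

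The *power* of a method is $P=\sum_t\mathbb E|Z_t-g_t|^2$. Its *leakage* is the total variation distance between the laws of $(Z_1,\dots,Z_T)$ under the two labels. For $T=1$ these are the quantities of [5], and leakage $\delta$ means that the best detection error is $(1-\delta)/2$. As in [5], the attacker uses no other information about the example.

### 2.2 Product-based label uncovering

Two observations drive the lower bounds.

- **Observation 1.** By (1), $\mathbb E[\langle Z_s,Z_t\rangle\mid y,g]=\langle g_s,g_t\rangle$ for $s<t$. For a frozen trajectory, two messages give an unbiased estimate of the squared norm, whatever noise was added. Products of more messages estimate higher moments.
- **Observation 2.** A statistic with different class means must have a large variance if the leakage is small.

To quantify the second observation, let $\chi=(y-p)/(pq)$, so that $\mathbb E[\chi X]=\mathbb E_1X-\mathbb E_0X$. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $L_t=\mathbb E[\chi\mid\mathcal F_t]$. The values of $L_t$ lie in an interval of length $1/(pq)$. If the leakage is at most $\delta$, then
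$$\mathbb E|L_t|\le2\delta,\qquad \mathbb EL_t^2=\mathbb E_1L_t-\mathbb E_0L_t\le\frac{\delta}{pq}. \tag{2}$$

Let $U$ be a function of the messages, with $\gamma=\mathbb E_1U-\mathbb E_0U=\operatorname{Cov}(L_T,U)$. Cauchy–Schwarz gives $pq\gamma^2\le\delta\operatorname{Var}U$. By the law of total variance,
$$pq\,\gamma^2\,\frac{1-\delta}{\delta}\le p\operatorname{Var}_1U+q\operatorname{Var}_0U. \tag{3}$$

## 3 Protecting all the messages of an example

### 3.1 Formulating the objective

Let $P^*(\delta)$ be the infimum of the power over all protection methods with leakage at most $\delta\in(0,1)$.

The relevant moments use each epoch at most once. For $0\le t\le T$, put $m_0^t=1$ and
$$m_j^t(g)=\big(g_{t_1}\otimes\dots\otimes g_{t_j}\big)_{t<t_1<\dots<t_j\le T}=\big(g_s\otimes m_{j-1}^s(g)\big)_{s>t}.$$
We call the component indexed by $s$ the *block* $s$. The *order* of $(\mu_0,\mu_1)$ is the least $k\in\{1,\dots,T\}$ for which
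$$M=\mathbb E_1m_k^0-\mathbb E_0m_k^0\ne0.$$
If there is no such $k$, the order is infinite. We write $\Delta_t=\mathbb E_1g_t-\mathbb E_0g_t$.

The simplest case has an exact solution, which we use as a building block.

**Proposition 1.** *If the label determines the trajectory, then*
$$P^*(\delta)=pq\,\frac{1-\delta}{\delta}\Big(\sum_t|\Delta_t|\Big)^2 .$$

### 3.2 The optimal rate

**Theorem 1.** *Fix $p,T,d$ and laws $\mu_0,\mu_1$ of order $k$ with $|g_t|\le R$ for all $t$.*

*(a) If $k$ is finite, then $P^*(\delta)=\Theta\big(\delta^{-1/(2^k-1)}\big)$ as $\delta\to0$. An online method that ignores the label has leakage at most $\delta$ and power at most $kT^2d^2R^2\,\delta^{-1/(2^k-1)}$.*

*(b) If $k$ is finite, fresh additive noise needs power $\Omega(\delta^{-1/k})$.*

*(c) Zero leakage is possible at finite power if and only if $k$ is infinite.*

The method in (a) is an *escalating sparsifier*. For $|x|\le R$, let $Q(x)$ equal $\pm dRe_i$ with probability $(1\pm x_i/R)/(2d)$, for $i=1,\dots,d$. Then $\mathbb EQ(x)=x$. Put $\varepsilon=\delta^{1/(2^k-1)}$. In epoch $t$, let $j$ count the earlier firings.

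- If $j<k$, *fire* with probability $r_j=\varepsilon^{2^j}/T$ and send $Q(g_t)/r_j$. Otherwise send $0$.
- If $j=k$, send $g_t$.

Fewer than $k$ firings reveal nothing about the label. Each firing leads to a rarer state, in which a much larger conditional variance is affordable. This is the source of the exponent $2^k-1$.

### 3.3 The optimal constant

Now suppose that $\mu_0$ and $\mu_1$ have the same compact support $K$. For $j\ge1$, let
$$\mathcal G_j^t=\Big\{\textstyle\int m_j^t\,d(\nu_1-\nu_0)\ :\ \nu_0,\nu_1\text{ laws on }K,\ \int m_i^t\,d(\nu_1-\nu_0)=0\text{ for }i<j\Big\}.$$
This set is compact, convex and symmetric.

For an array $G$ with blocks $G_s$, define $\|G\|_{j,t}=\sum_{s>t}N_{j,s}(G_s)$. Here $N_{1,s}$ is the Euclidean norm, and for $j\ge2$,
$$N_{j,s}(X)=\inf\Big\{\sum_l|z_l|\,\|G_l\|_{j-1,s}^{1/2}\ :\ X=\sum_lz_l\otimes G_l,\ z_l\in\mathbb R^d,\ G_l\in\mathcal G_{j-1}^s\Big\}, \tag{4}$$
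with finite sums. Appendix A.3 shows that $\|\cdot\|_{j,t}$ is a norm on the span of $\mathcal G_j^t$.

**Theorem 2.** *Fix $p,T,d$ and laws $\mu_0,\mu_1$ with the same compact support and finite order $k$. Put $n=2^k-1$. As $\delta\to0$,*
$$P^*(\delta)=(1+o(1))\,c_k\left(\frac{pq\,\|M\|_{k,0}^{2^k}}{\delta}\right)^{1/n},\qquad c_k=n\prod_{j=0}^{k-1}2^{-j2^j/n}.$$

Thus the distributions enter only through their support and their first unequal moment.

For $k=1$ the formula is $pq(\sum_t|\Delta_t|)^2/\delta$, and an online method attains it. For $k\ge2$ our method looks at the whole trajectory, which is no restriction when the trajectory is frozen.

For an explicit case, take a frozen gradient whose support in both classes is a ball of radius $R$. Let the means be equal and the covariances be $\Sigma_1\ne\Sigma_0$, and let $T\ge2$. Put
$$S_T=\sum_{j=1}^{T-1}\sqrt j .$$
An element of $\mathcal G_1^s$ consists of $T-s$ copies of a vector of length at most $2R$. The infimum in (4) is therefore attained by a singular value decomposition with vectors of length $2R$. With $\|\cdot\|_*$ the nuclear norm, we obtain
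$$P^*(\delta)\sim3\left(\frac{pq\,S_T^4\,\|\Sigma_1-\Sigma_0\|_*^4}{16R^2\,\delta}\right)^{1/3}.$$

## 4 Comparison in the Gaussian model

In the model of [5], the gradient has law $\mathcal N(\bar g^{(1)},uI_d)$ or $\mathcal N(\bar g^{(0)},vI_d)$, and $\Delta g=\bar g^{(1)}-\bar g^{(0)}$. In high dimension both the means and the variances contribute to the leading term.

**Theorem 3.** *Take this model with a frozen trajectory. Fix $p$, $T\ge2$ and positive $u\ne v$.*

*(a) Let $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(d)$, and let $\Delta g$ vary arbitrarily. Then*
$$P^*(\delta)=(1+o(1))\min_{\Gamma>0}\left[\frac{S_T^2\,d^{3/2}(\sqrt u-\sqrt v)^2(\sqrt u+\sqrt v)}{\Gamma}+\frac{pq\,(T|\Delta g|+\Gamma)^2}{\delta}\right].$$
*In particular, $P^*(\delta)=\Theta(|\Delta g|^2/\delta+d\,\delta^{-1/3})$.*

*(b) For all $d$ and $\delta$,*
$$P^*(\delta)\le\frac{2pq\,T^2|\Delta g|^2}{\delta}+2T^2d\max(u,v)\Big(\frac2\delta\Big)^{1/3}.$$

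*(c) For $d\ge4$, fresh additive noise with leakage at most $\delta$ has*
$$P\ge\frac{pq\,d}{2}\left(|u-v|\sqrt{\frac{pq\,d\,(1-\delta)}{8\delta}}-\max(u,v)\right).$$

With one message, the variances can be equalized exactly at power at most $d|u-v|$. With two, the cost of hiding them diverges like $\delta^{-1/3}$ in the regime of (a). For fixed $\delta$ and $|\Delta g|^2=O(d)$, parts (b) and (c) show that the optimum is $O(d)$ while fresh additive noise needs $\Omega(d^{3/2})$. This gap cannot be closed by a better covariance, a non-Gaussian noise law, or a tighter surrogate than the sum of KL divergences.

## 5 Conclusion

For bounded trajectories of order $k$, the cost of unbiased label protection grows like $\delta^{-1/(2^k-1)}$. We found the leading constant for common supports and for the frozen high-dimensional Gaussian model. The optimal methods send rare and very large messages, which the average power constraint of [5] permits. It remains open to find the optimal constant for online methods on general trajectories, and to treat noise that affects an example's later gradients.

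## Appendix

Our constructions keep an internal state. We check unbiasedness given that state, which implies (1). Showing part of the state to the attacker can only increase the leakage. Constants $C$ and $O(\cdot)$ do not depend on $\delta$ or on the method being bounded.

### A.1 Proof of Proposition 1

Let $D=\sum_t|\Delta_t|$, which we may assume positive.

For the lower bound, take $U=\sum_t\langle\Delta_t/|\Delta_t|,Z_t\rangle$, omitting terms with $\Delta_t=0$. Its class means differ by $D$. By (1), the noises of different epochs are orthogonal, so the right side of (3) is at most $P$.

For the upper bound, define $s_0=1$ and $s_t$ by
$$\frac1{s_t}-\frac1{s_{t-1}}=\frac{\delta}{1-\delta}\cdot\frac{|\Delta_t|}{D}.$$
Then $s_T=1-\delta$. Write $g_t=\bar g_t+(y-p)\Delta_t$, where $\bar g_t=\mathbb Eg_t$.

If the label has not yet been exposed, expose it in epoch $t$ with probability $h_t=1-s_t/s_{t-1}$, by sending $\bar g_t+(y-p)\Delta_t/h_t$. Otherwise send $\bar g_t$. After exposure, send the true gradients.

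This method satisfies (1), and its leakage is at most $1-s_T=\delta$. An epoch with $\Delta_t=0$ costs nothing. Any other epoch has power
$$s_{t-1}\,pq|\Delta_t|^2\,\frac{1-h_t}{h_t}=\frac{pq|\Delta_t|^2}{1/s_t-1/s_{t-1}}=pq\,\frac{1-\delta}{\delta}\,D|\Delta_t|.$$
Summing over $t$ completes the proof. ∎

### A.2 Proof of Theorem 1

**Lower bound in (a).** Let $G_j^t=\mathbb E[\chi\,m_j^t\mid\mathcal F_t]$ and $B_j=\max_t\mathbb E|G_j^t|$. Then $|G_j^t|\le C$, $B_0\le2\delta$ and $B_k\ge|M|$. By (1), block $s>t$ of $G_j^t$ is
$$\mathbb E[\chi\,g_s\otimes m_{j-1}^s\mid\mathcal F_t]=\mathbb E[\chi\,Z_s\otimes m_{j-1}^s\mid\mathcal F_t]=\mathbb E[Z_s\otimes G_{j-1}^s\mid\mathcal F_t].$$
We have $\mathbb E|Z_s|^2\le R^2+P$ and $\mathbb E|G_{j-1}^s|^2\le CB_{j-1}$. Cauchy–Schwarz therefore gives
$$B_j^2\le C(1+P)B_{j-1}. \tag{5}$$
Iterating, $|M|^{2^k}\le C(1+P)^{2^k-1}\delta$. This also rules out zero leakage at finite power when $k$ is finite.

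**Upper bound in (a).** The escalating sparsifier satisfies (1), and its firing times are independent of $(y,g)$. It fires at least $j$ times with probability at most $\prod_{i<j}Tr_i=\varepsilon^{2^j-1}$. An epoch with $j<k$ earlier firings has conditional power at most $d^2R^2/r_j$. Hence
$$P\le\sum_{j<k}T\,\varepsilon^{2^j-1}\,\frac{d^2R^2}{r_j}=\frac{kT^2d^2R^2}{\varepsilon}.$$

Condition on a set $S$ of firing times with $|S|<k$. Each outcome then has probability of the form $\mathbb E_y\prod_{t\in S}(1\pm g_{t,i_t}/R)/(2d)$. This involves only moments of degree below $k$, so it does not depend on $y$. The leakage is thus at most $\varepsilon^{2^k-1}=\delta$. The argument used only that the order is at least $k$.

**Part (b).** Choose a nonzero entry $\gamma$ of $M$, and let $U$ be the corresponding product of $k$ coordinates of the messages. Independence gives $\mathbb E_iU^2\le(R^2+P/(pq))^k$. Now apply (3).

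**Part (c).** If the order is infinite, send an independent $Q(g_t)$ in every epoch. The computation above gives zero leakage, and the power is at most $Td^2R^2$. The converse was shown after (5). ∎

### A.3 Three facts about moments

For two laws on $K$, call $\int m_j^t\,d(\nu_1-\nu_0)$ their *gap* of degree $j$ after $t$.

**Lemma 1.** *Fix $K$, $t$ and $j\ge1$.*

*(i) If two laws on $K$ have gaps $w_1,\dots,w_j$ after $t$, then $w_j$ is within $C\sum_{i<j}|w_i|$ of $\mathcal G_j^t$.*

*(ii) Let $\mu_0,\mu_1$ have support $K$, let $G\in\mathcal G_j^t$, and let $0<\eta<1$. There are probability densities $\varphi_0,\varphi_1$, bounded above and away from zero, such that $\varphi_0\mu_0$ and $\varphi_1\mu_1$ have gaps $0,\dots,0,(1-\eta)G$ after $t$.*

*(iii) If $j\ge2$ and $G\in\mathcal G_j^t$, then each block $G_s$ lies in $E_{j,s}=\mathbb R^d\otimes\operatorname{span}\mathcal G_{j-1}^s$.*

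*Proof.* Let $\mathcal C$ be the compact convex set of vectors $\int(m_1^t,\dots,m_j^t)\,d\nu$, over laws $\nu$ on $K$.

(i) Put $w=(w_1,\dots,w_{j-1})$, and assume $w\neq0$. The projection of $\mathcal C-\mathcal C$ to these coordinates is convex and symmetric. It therefore contains a ball of some radius $c>0$ within its span. Choose a point of $\mathcal C-\mathcal C$ that projects to $-cw/|w|$, and mix it with $(w,w_j)$, giving it weight $|w|/(c+|w|)$. The result is $(0,G)$ with $G\in\mathcal G_j^t$ and $|G-w_j|\le C|w|$.

(ii) Consider the moment vectors of the laws $\varphi\mu_i$, with $\varphi$ bounded above and away from zero. They form a convex subset of $\mathcal C$, which is dense because $\mu_i$ has support $K$. So this subset contains the relative interior of $\mathcal C$. Take two points of $\mathcal C$ with difference $(0,G)$. Mix both with the same relative interior point, giving it weight $\eta$. Both mixtures lie in the relative interior, and their difference is $(0,(1-\eta)G)$.

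(iii) Let $\nu_0,\nu_1$ realize $G$, and let $x$ be a coordinate of $g_s$, with $|x|\le R$ on $K$. Reweight both laws by $2R+x$. The normalizing constants agree, since $j\ge2$. After $s$, the new laws have zero gaps below degree $j-1$. Their gap of degree $j-1$ is a positive multiple of the row of $G_s$ indexed by $x$. So every row of $G_s$ lies in $\operatorname{span}\mathcal G_{j-1}^s$. ∎

Suppose that $\|\cdot\|_{j-1,s}$ is a norm on $\operatorname{span}\mathcal G_{j-1}^s$. By compactness, $\|G\|_{j-1,s}^{1/2}\ge c|G|$ on $\mathcal G_{j-1}^s$ for some $c>0$. So (4) defines a norm on $E_{j,s}$. By (iii) and induction, $\|\cdot\|_{j,t}$ is a norm on $\operatorname{span}\mathcal G_j^t$.

Extend $N_{j,s}$ to a seminorm on all blocks by orthogonal projection onto $E_{j,s}$. Finite-dimensional duality gives
$$N_{j,s}(X)=\max\big\{\langle H,X\rangle:\ H\in E_{j,s},\ |HG|^2\le\|G\|_{j-1,s}\text{ for all }G\in\mathcal G_{j-1}^s\big\}. \tag{6}$$
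Here $H$ is viewed as a matrix, so $\langle H,z\otimes G\rangle=\langle z,HG\rangle$. The feasible set is compact. For $j=1$, the corresponding set is the unit ball of $\mathbb R^d$.

### A.4 Proof of Theorem 2: lower bound

Take a sequence of methods with leakage at most $\delta\to0$, and put $\varepsilon=\delta^{1/n}$. We may assume $P=O(1/\varepsilon)$. Define
$$\theta_j=\varepsilon^{2^{k-j}-1}\quad(0\le j\le k),\qquad h_j=\varepsilon^{-2^{k-j}}\quad(1\le j\le k).$$
Then $\theta_0=\delta$, $\theta_k=1$, and
$$h_j\theta_{j-1}=\frac1{\varepsilon h_j}=\theta_j,\qquad\theta_{j-1}=\varepsilon\theta_j^2\le\varepsilon\theta_j .$$
By (5), $B_j=O(\theta_j)$.

The idea is that the $k$ steps of (5) use messages of different sizes, so they must share the power. Fix any $\Lambda\to\infty$ with $\Lambda\le\varepsilon^{-1/4}$. The windows $W_j=(h_j/\Lambda,\,h_j\Lambda]$ are disjoint. Put
$$P_j=\sum_t\mathbb E\big[|Z_t|^2\mathbf 1\{|Z_t|\in W_j\}\big],\qquad\text{so that}\qquad\sum_jP_j\le P+O(1).$$

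Let $D_0=\delta/(pq)$, and for $j\ge1$ let
$$D_j=\sum_s\mathbb E\,N_{j,s}\big(\mathbb E[\chi\,g_s\otimes m_{j-1}^s\mid\mathcal F_{s-1}]\big).$$
Then $D_j=O(B_j)=O(\theta_j)$. Jensen's inequality gives $D_k\ge\|M\|_{k,0}$. For a stopping time $\tau$, applying it to block $s$ on each event $\{\tau=t\}$ with $t<s$ gives
$$\mathbb E\big[\mathbf 1\{\tau\le T\}\,\|G_j^\tau\|_{j,\tau}\big]\le D_j. \tag{7}$$

**Claim.** For $1\le j\le k$,
$$D_j\le\sqrt{P_jD_{j-1}}+o(\theta_j). \tag{8}$$

Choose $\mathcal F_{s-1}$-measurable maximizers $H_s$ in (6), so that $D_j=\sum_s\mathbb E[\chi\langle g_s,H_sm_{j-1}^s\rangle]$. Let $\tau$ be the first epoch with $|Z_\tau|>h_j/\Lambda$, or $\infty$ if there is none. Markov's inequality gives
$$\Pr(\tau\le T)=O\big(\Lambda^2/(\varepsilon h_j^2)\big)=O(\Lambda^2\theta_{j-1})=o(\theta_j).$$
The integrands are bounded, so inserting $\mathbf 1\{\tau\ge s\}$ changes $D_j$ by $o(\theta_j)$. This indicator is $\mathcal F_{s-1}$-measurable. Using (1) and then conditioning on $\mathcal F_s$, we get
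$$D_j=\sum_s\mathbb E\big[\mathbf 1\{\tau\ge s\}\langle Z_s,H_sG_{j-1}^s\rangle\big]+o(\theta_j).$$

The events $\{\tau>s\}$ contribute $O(h_jB_{j-1}/\Lambda)=o(\theta_j)$. The events $\{|Z_s|>h_j\Lambda\}$ contribute $O(\mathbb E|Z_s|^2/(h_j\Lambda))=o(\theta_j)$. Hence
$$D_j\le\mathbb E\big[\mathbf 1\{\tau\le T,\ |Z_\tau|\in W_j\}\,|Z_\tau|\,|H_\tau G_{j-1}^\tau|\big]+o(\theta_j). \tag{9}$$

For $j=1$, we have $|H_\tau G_0^\tau|\le|L_\tau|$, and $\mathbb EL_{\tau\wedge T}^2\le\mathbb EL_T^2\le D_0$ by (2). Cauchy–Schwarz gives (8).

For $j\ge2$, let $\nu_y$ be the law of $g$ given $\mathcal F_s$ and the label $y$. If that label has posterior probability zero, take any law on $K$. Then
$$G_i^s=(1+qL_s)\int m_i^s\,d\nu_1-(1-pL_s)\int m_i^s\,d\nu_0 .$$
Put $\zeta_s=\sum_{i=0}^{j-2}|G_i^s|$, which includes $|L_s|$ and has mean $O(\theta_{j-2})$. By Lemma 1(i), $G_{j-1}^s$ is within $C\zeta_s$ of $\mathcal G_{j-1}^s$. The constraint in (6) yields
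$$|H_sG_{j-1}^s|\le\big(\|G_{j-1}^s\|_{j-1,s}+C\zeta_s\big)^{1/2}+C\zeta_s .$$
By (9), Cauchy–Schwarz and (7),
$$D_j\le\sqrt{P_j\big(D_{j-1}+O(\theta_{j-2})\big)}+O(h_j\Lambda\theta_{j-2})+o(\theta_j).$$
Since $\theta_{j-2}\le\varepsilon\theta_{j-1}$, the two new errors are $O(\sqrt\varepsilon\,\theta_j)$ and $O(\Lambda\varepsilon\theta_j)$. This proves (8).

Pass to a subsequence on which $\varepsilon P_j\to\pi_j$ and $D_j/\theta_j\to d_j$. Then $d_j^2\le\pi_jd_{j-1}$, $d_0=1/(pq)$ and $d_k\ge\|M\|_{k,0}$. It follows that
$$\prod_{j=1}^k\pi_j^{2^{j-1}}\ge pq\,\|M\|_{k,0}^{2^k}.$$
The arithmetic–geometric mean inequality with weights $2^{j-1}/n$ gives $\sum_j\pi_j\ge c_k\big(pq\|M\|_{k,0}^{2^k}\big)^{1/n}$, as required. ∎

### A.5 Proof of Theorem 2: upper bound

Let $F_j(A,\delta)=c_j(pqA^{2^j}/\delta)^{1/(2^j-1)}$. By the same mean inequality, $F_j(A,\delta)$ is the least value of $\sum_{i\le j}P_i$ subject to $\prod_{i\le j}P_i^{2^{i-1}}\ge pqA^{2^j}/\delta$. Substituting $P_j=A^2/\Gamma$ gives
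$$F_j(A,\delta)=\min_{\Gamma>0}\Big[\frac{A^2}{\Gamma}+F_{j-1}(\Gamma,\delta)\Big]. \tag{10}$$
The minimizer has order $\delta^{1/(2^j-1)}$.

We prove the following statement by induction on $j$. *Let two laws with support $K$ have zero gaps after $t$ below degree $j$, and gap $M\ne0$ in degree $j$. Then the epochs after $t$ can be served with leakage at most $\delta$ and power $(1+o(1))F_j(\|M\|_{j,t},\delta)$.*

**The case $j=1$.** Split $g_s$ into its class mean and a residual. Send the means by Proposition 1 with leakage $\delta-\delta^{3/2}$. The residuals are bounded and have order at least 2. The sparsifier sends them with leakage $\delta^{3/2}$ and power $O(\delta^{-1/2})$. Run the two methods independently and add their messages. The powers add, and the leakage is at most the sum of the leakages.

**Choosing atoms for $j\ge2$.** Take nearly optimal decompositions
$$M_s=\sum_{l\in I_s}z_l\otimes G_l$$
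in (4), with nonzero terms, which we call *atoms*. Replace each atom $(z,G)$ by the two atoms $\pm\big(z/(2(1-\eta)),\,(1-\eta)G\big)$, for a small fixed $\eta$.

By Lemma 1(ii), each new atom $l\in I_s$ has densities $\varphi_{l,0},\varphi_{l,1}$ that produce the gaps $0,\dots,0,G_l$ after $s$. Write $\varphi_l=\varphi_{l,y}(g)$ and $a_l=\|G_l\|_{j-1,s}>0$. The sum $A=\sum_l|z_l|\sqrt{a_l}$ over all atoms can be made arbitrarily close to $\|M\|_{j,t}$.

Put $\varepsilon=\delta^{1/(2^j-1)}$ and $\lambda=\sqrt\varepsilon$. For $\Gamma$ of order $\varepsilon$, set
$$r_l=\frac{\Gamma|z_l|}{A\sqrt{a_l}},\qquad\delta_l=\frac{\delta a_l}{\Gamma}.$$
Then
$$\sum_lr_la_l=\Gamma,\qquad\sum_l\frac{|z_l|^2}{r_l}=\frac{A^2}{\Gamma},\qquad\sum_lr_l\delta_l=\delta,\qquad\sum_{l\in I_s}r_lG_l=0 .$$
The last identity holds because the atoms come in opposite pairs. Define
$$\rho_s=g_s-\sum_{l\in I_s}z_l\varphi_l,\qquad\psi_s=1-\sum_{l\in I_s}\frac{r_l\varphi_l}{\lambda}.$$
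Fix $R'$ with $|\rho_s|\le R'/2$. For small $\delta$ we have $\psi_s\ge1/2$.

**The method.** The method starts asleep, and sends $0$ while it sleeps. In each epoch $s$ it wakes with probability $\lambda$, independently of $(y,g)$. On waking, it chooses one of the following outcomes.

- With probability $r_l\varphi_l/\lambda$, for $l\in I_s$, it sends $z_l/r_l$. It serves the later epochs by the induction hypothesis for the laws $\varphi_{l,0}\mu_0$ and $\varphi_{l,1}\mu_1$, with leakage $\delta_l$.
- With probability $(\psi_s\pm\rho_{s,i}/R')/(2d)$, for $1\le i\le d$, it sends $\pm dR'e_i/\lambda$. It serves the later epochs by the sparsifier for order $j$, with leakage $\delta$.

These probabilities are nonnegative and sum to one. In an epoch that begins asleep, the mean message is $\sum_{l\in I_s}z_l\varphi_l+\rho_s=g_s$. So (1) holds.

**Leakage.** An outcome of the first kind has the same probability under both labels. Given that outcome, the law of $g$ is $\varphi_{l,y}\mu_y$.

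For the second kind, we have
$$\mathbb E[\chi\,\psi_s\,m_i^s]=0,\qquad\mathbb E[\chi\,\rho_s\otimes m_i^s]=0\qquad(0\le i\le j-1).$$
For $i<j-1$, every term vanishes separately. For $i=j-1$, the two expressions equal $-\sum_{l\in I_s}r_lG_l/\lambda$ and $M_s-\sum_{l\in I_s}z_l\otimes G_l$, which are zero. So each such outcome is equally likely under both labels, and it leaves zero gaps after $s$ below degree $j$.

The waking time and outcome are therefore independent of $y$. Averaging over them bounds the leakage by $\sum_lr_l\delta_l+T\lambda\delta=(1+o(1))\delta$.

**Power.** The epochs that begin asleep cost at most $A^2/\Gamma+O(1/\lambda)$. The epochs after an outcome of the second kind cost $O(\lambda/\varepsilon)$. Since $\delta_l\to0$, the epochs after an outcome of the first kind cost at most
$$(1+o(1))\sum_lr_lF_{j-1}(a_l,\delta_l)=(1+o(1))F_{j-1}(\Gamma,\delta).$$
The equality holds because $F_{j-1}$ is homogeneous of degree one in its two arguments jointly. The total is at most
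$$\frac{A^2}{\Gamma}+F_{j-1}(\Gamma,\delta)+o(1/\varepsilon). \tag{11}$$
Choose $\Gamma$ as in (10), rescale $\delta$ by a factor $1-o(1)$, and let $A$ approach $\|M\|_{j,t}$. This completes the induction. ∎

### A.6 Proof of Theorem 3

For (a) and (b), subtract the overall mean and divide all vectors by $\sqrt d$. This divides powers by $d$. The gradient becomes
$$g=(y-p)\Delta e+\sigma_y\xi,\qquad\xi\sim\mathcal N(0,I_d/d),$$
where $e$ is a unit vector, $\Delta=|\Delta g|/\sqrt d$, $\sigma_1=b=\sqrt u$ and $\sigma_0=a=\sqrt v$. Put $A=S_T|b-a|\sqrt{a+b}$ and $\varepsilon=\delta^{1/3}$. Part (a) asserts that $P^*\sim\Phi$, where
$$\Phi=\min_{\Gamma>0}\Big[\frac{A^2}{\Gamma}+\frac{pq(T\Delta+\Gamma)^2}{\delta}\Big].$$
All constants below are independent of $d$.

**Reduction to a scalar, and part (b).** Draw an independent uniform sign $\omega$, and put $\xi'=\omega\xi$ and $x=\sigma_y\omega$. Then $\sigma_y\xi=x\xi'$, and $y,\omega,\xi'$ are independent.

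Send the mean by Proposition 1 with leakage $\delta_1$. Add $X_t\xi'$, where $X_t$ comes from an independent method for the frozen scalar $x$ with leakage $\delta_2$. The total leakage is at most $\delta_1+\delta_2$. Since $\mathbb E|\xi'|^2=1$, the two powers add. The scalar $x$ has order 2, so the sparsifier with $\delta_1=\delta_2=\delta/2$ proves (b).

**Part (a) when $\Delta/\varepsilon\to\infty$.** Taking $\Gamma=\varepsilon$ shows that $\Phi\sim pqT^2\Delta^2/\delta$, and $1/\varepsilon=o(\Phi)$. Inequality (3) with $U=\sum_t\langle e,Z_t\rangle$ gives $P\ge pqT^2\Delta^2(1-\delta)/\delta-O(1)$. For the upper bound, use the reduction with $\delta_2=\eta\delta$ and $\delta_1=(1-\eta)\delta$. The sparsifier costs $O(1/\varepsilon)$ for fixed $\eta$, and we then let $\eta\to0$.

By passing to subsequences, it remains to treat $\Delta=O(\varepsilon)$. In that case the minimizing $\Gamma$ has order $\varepsilon$, and $\Phi$ has order $1/\varepsilon$.

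**Upper bound when $\Delta=O(\varepsilon)$.** Split $\delta$ in the ratio $\delta_1:\delta_2=T\Delta:\Gamma$. Apply the construction of A.5 to $x$ with $j=2$. In each epoch $s<T$, use the two atoms
$$z_\pm=\pm\frac{b-a}{2},\qquad\varphi_\pm=2\cdot\mathbf 1\{(2y-1)\omega=\pm1\}.$$
Their gaps are $\pm(a+b)$ in every later epoch. They are opposite, and they decompose the second-moment gap $b^2-a^2$. Also $\sum_l|z_l|\sqrt{a_l}=A$.

After either atom, the label determines $x$. So Proposition 1 replaces the induction hypothesis, and no condition on supports is needed. By (11), the scalar costs at most $A^2/\Gamma+pq\Gamma^2/\delta_2+o(1/\varepsilon)$. The mean costs at most $pqT^2\Delta^2/\delta_1$, or nothing if $\Delta=0$. The sum is $(1+o(1))\Phi$.

**Lower bound when $\Delta=O(\varepsilon)$.** We may assume $P=O(1/\varepsilon)$. By Gaussian concentration [4], the event $\{|\xi|\le1+\eta,\ |\langle e,\xi\rangle|\le\eta\}$ fails with probability at most $3\exp(-d\eta^2/2)$. Since $\log(1/\delta)=o(d)$, we can choose $\eta\to0$ so that this is at most $\delta^2$.

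Condition on this event. Doing so preserves (1), the prior and the class means. It increases the bounds on leakage and power by factors $1+o(1)$. We now have
$$|g|\le\sigma_y+o(1),\qquad|\langle e,g\rangle|\le\eta'=o(1),\qquad\mathbb E[\chi|g|^2]=u-v+o(1).$$

Use the windows of A.4 with $k=2$, and let $\Lambda$ grow slowly enough that $\Lambda^2\eta'\to0$. Put $G^t=\mathbb E[\chi g\mid\mathcal F_t]$. For $t<T$ we have $G^t=\mathbb E[Z_{t+1}L_{t+1}\mid\mathcal F_t]$, so (2) gives $\mathbb E|G^t|=O(\varepsilon)$. The proof of (8) for $j=1$ used only a bound on $|g|$. It gives
$$D_1=\sum_{t=0}^{T-1}\mathbb E|G^t|\le\sqrt{P_1\delta/(pq)}+o(\varepsilon). \tag{12}$$

Let $\tau$ be the first epoch with $|Z_\tau|>1/(\varepsilon\Lambda)$, so that $\Pr(\tau\le T)=O(\Lambda^2\varepsilon)$. Define
$$\Gamma'=\mathbb E\big[\mathbf 1\{\tau<T\}(T-\tau)|G^\tau|\big]=O(\varepsilon).$$
Use Jensen's inequality on $\{\tau\le t\}$, and use $|G^t|\ge\langle e,G^t\rangle$ on $\{\tau>t\}$. This gives
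$$D_1\ge\Gamma'+\sum_{t=0}^{T-1}\mathbb E\big[\mathbf 1\{\tau>t\}\chi\langle e,g\rangle\big]\ge\Gamma'+T\Delta-O(\eta'\Lambda^2\varepsilon). \tag{13}$$

Next take the scalars $H_s=\operatorname{sign}(u-v)\sqrt{(T-s)/(a+b)}$. They satisfy $\sum_{s<T}H_s\,\mathbb E[\chi|g|^2]=A+o(1)$. We repeat the steps leading to (9): insert $\mathbf 1\{\tau\ge s\}$, replace one factor $g$ by $Z_s$, condition on $\mathcal F_s$, and discard messages outside $W_2$. The errors are $O(\Lambda^2\varepsilon)+O(1/\Lambda)$, so
$$A\le\mathbb E\big[\mathbf 1\{\tau<T,\ |Z_\tau|\in W_2\}\,|Z_\tau|\,|H_\tau G^\tau|\big]+o(1).$$

The posterior formula in A.4 gives $|G^s|\le a+b+o(1)+C|L_s|$. Hence
$$|H_sG^s|^2\le(1+o(1))(T-s)|G^s|+C|L_s|.$$
By Cauchy–Schwarz and (2),
$$A^2-o(1)\le P_2\,(\Gamma'+o(\varepsilon)). \tag{14}$$
Since $P_2=O(1/\varepsilon)$, this forces $\Gamma'=\Omega(\varepsilon)$. Combining (12), (13) and (14),
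$$P\ge P_1+P_2-O(1)\ge(1-o(1))\Big[\frac{pq(T\Delta+\Gamma')^2}{\delta}+\frac{A^2}{\Gamma'}\Big]\ge(1-o(1))\Phi .$$

**Part (c).** Return to the original scale. The matrix $\Sigma=\sum_t\operatorname{Cov}(Z_t-g_t)$ has trace $P$, so at least $d/2$ of its eigenvalues are at most $2P/d$. Intersect the span of their eigenvectors with $\Delta g^\perp$. This gives a subspace of dimension $m\ge d/2-1\ge d/4$, with orthogonal projection $\Pi$. On this subspace, every class-conditional noise covariance is at most $w=2P/(pqd)$ as a quadratic form.

Take $U=\langle\Pi(Z_1-\bar g^{(0)}),\Pi(Z_2-\bar g^{(0)})\rangle$. Its class means are $mu$ and $mv$. Expanding each factor into gradient and noise gives four terms, which are uncorrelated by independence. Hence
$$\operatorname{Var}_yU\le2m\sigma_y^4+2m\sigma_y^2w+mw^2\le2m\big(\max(u,v)+w\big)^2 .$$
By (3) and $m\ge d/4$,
$$\max(u,v)+w\ge|u-v|\sqrt{\frac{pq\,d\,(1-\delta)}{8\delta}},$$
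which is the stated bound. ∎
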